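\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bz}{\mathbf{z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\VAW}{\operatorname{VAW}}
\newcommand{\DD}{\operatorname{DD}}
\newcommand{\PR}{\operatorname{PR}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\conv}{\operatorname{conv}}

\title{All Decision-Diagram Cuts at Once:\\ A Linear Programming Hierarchy for Binary Polynomial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision diagrams (DDs) generate strong cuts for binary polynomial optimization (BPO), once a support hypergraph and a variable order have been chosen. We prove that both choices can be avoided. For every hypergraph with $N$ vertices and hyperedges, of any rank, and every $w\ge2$, we give one explicit linear relaxation of size $N^{O(\log^9 w)}$ that implies all valid inequalities of all supports having a compact DD of width at most $w$ under some order. The size is polynomial for bounded width and quasi-polynomial for polynomial width. It is optimal up to the power of the logarithm, since size $N^{\Omega(\log w)}$ is necessary. The relaxation is a level of a hierarchy that records the first zero in each intersection of two hyperedges. The same hierarchy implies the cuts of all exact ordered DDs of polynomial width at a polylogarithmic level, and the cuts of all $\beta$-acyclic supports at level three. In comparison, the Sherali--Adams hierarchy needs $\Omega(N)$ levels already for width four.
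\end{abstract}

\section{Introduction}\label{sec:intro}

Binary polynomial optimization (BPO) asks for the minimum of a polynomial over binary vectors. An instance is described by a hypergraph $G=(V,E)$, with one vertex per variable and one hyperedge per nonlinear monomial. It amounts to minimizing a linear function over the multilinear polytope $MP_G=\conv(\mathcal S_G)$~\cite{DK17}, where
\[
\mathcal S_G=\Big\{\bz\in\{0,1\}^{V\cup E}:\ z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\}.
\]
Throughout the paper, $N=|V|+|E|$ and $\log$ is the logarithm in base two.

Many cutting planes for $MP_G$ come from a tractable part of $G$, such as a flower~\cite{DK18} or a cycle~\cite{DD21}. Cooper and Castro~\cite{CC26} recently turned this practice into a general method. They select a support hypergraph, order its vertices, build a compact decision diagram (DD), and separate target cuts~\cite{TvH19} over it. The cost of separation is governed by the width of the DD. Flowers and cycles have bounded width, whatever their size and rank.

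The method leaves two choices open. There are exponentially many supports, and each has exponentially many orders. The supports in~\cite{CC26} are chosen heuristically, the experiments there show that the choice matters a great deal, and support selection is listed among the remaining limitations. This raises a basic question: \emph{how expensive is it to obtain the combined strength of all DD cuts of a given width?} A direct search is not promising, because separating even the flower inequalities is NP-hard~\cite{DKS20}.

We answer the question for linear programs (LPs), up to a power in the exponent. The smallest relaxation that implies all compact-DD cuts of width $w$ has worst-case size
\[
N^{(\log w)^{\Theta(1)}}.
\]
Our main result is the upper bound $N^{O(\log^9w)}$ (Theorem~\ref{thm:main}). It is attained by an explicit LP, which is written down without looking for any support or order. In particular, for fixed $w$ there is a polynomial-time algorithm that, given a fractional point, either finds a valid inequality that cuts it off or certifies that no DD cut of width $w$ does. The lower bound $N^{\Omega(\log w)}$ holds for all $w$ up to $2^{N^{\Omega(1)}}$ (Theorem~\ref{thm:lower}).

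The LP belongs to a hierarchy that we call the \emph{probe hierarchy}, and its strength is not limited to the compact encoding. A polylogarithmic level implies the cuts of all exact ordered DDs of polynomial width, including nondeterministic DDs and those that branch on hyperedge variables (Theorem~\ref{thm:general}). Level three implies all inequalities of all $\beta$-acyclic supports (Theorem~\ref{thm:beta}), although such supports may need DDs of exponential width.

Section~\ref{sec:prelim} defines the closure of DD cuts and reviews earlier work. Section~\ref{sec:hierarchy} presents the hierarchy, and Section~\ref{sec:width} proves the main theorem. Section~\ref{sec:other} treats general DDs and $\beta$-acyclic supports. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:conclusions} concludes.

\section{DD cuts and existing relaxations}\label{sec:prelim}

A \emph{support} of $G$ is a hypergraph $H=(V_H,E_H)$ with $V_H\subseteq V$ and $E_H\subseteq E$. Consider an order $\sigma=(v_1,\dots,v_n)$ of $V_H$, and let $U_j=\{v_1,\dots,v_j\}$. The \emph{state} of an assignment to $U_j$ is the set of hyperedges $e\in E_H$ that meet both $U_j$ and its complement and have only ones in $e\cap U_j$. The compact DD of~\cite{CC26} has one node in layer $j$ for each such state. Its width is the size of its largest layer. The \emph{valid-antichain width} $\VAW(H)$ is the smallest width over all orders.

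Writing $\bz|_H$ for the restriction of $\bz$ to $V_H\cup E_H$, we define the \emph{DD closure of width $w$} as
\[
\DD_w(G)=\{\bz\in\mathbb R^{V\cup E}:\ \bz|_H\in MP_H\text{ for every support $H$ with }\VAW(H)\le w\}.
\]
No strategy based on compact DDs of width $w$ can produce a relaxation tighter than $\DD_w(G)$. Flowers with disjoint petals have $\VAW\le4$, and cycle hypergraphs have $\VAW\le6$~\cite{CC26}.

\subsection{Earlier ways to impose many inequalities}

\paragraph{Separation.}
Flower and running-intersection inequalities~\cite{DK18,DK21} can be separated in polynomial time when the rank is fixed~\cite{DKS20}. Polynomial separation is also known for simple odd $\beta$-cycle inequalities~\cite{DW24}, and for spanning-tree inequalities with a fixed number of hyperedges~\cite{DD26}. Each algorithm is specific to its family.

\paragraph{Structured instances.}
Small extended formulations or fast algorithms are known when the entire hypergraph is $\beta$-acyclic or has a suitable decomposition~\cite{DK24,CDD23,STV15,B26}. These results treat one hypergraph at a time. Bergougnoux, Korhonen and Razgon~\cite{BKR23} showed that the independent set problem can be solved in quasi-polynomial time without knowing such a decomposition. The recursion in our Theorem~\ref{thm:general} follows the pattern of their argument.

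\paragraph{Lift-and-project.}
The Sherali--Adams hierarchy~\cite{SA90} is exact on every support whose primal treewidth is small compared with the level~\cite{WJ04}. This handles bounded-width supports of bounded rank. The complete edge relaxation~\cite{DK25} likewise has size exponential in the rank. Example~\ref{ex:sa} shows that unbounded rank requires a different hierarchy. Ours uses the disjunction on the first variable that satisfies a covering constraint, which appears in the work of Bienstock and Zuckerberg~\cite{BZ04}.

\begin{example}\label{ex:sa}
Let $e_1,\dots,e_t$ be disjoint pairs, $t\ge2$, and let $f$ be their union. This flower has $N=3t+1$. Let $\omega_0$ be the binary point with $z_f=0$ and all other coordinates one. Obtain $\omega_j$ from $\omega_0$ by setting $z_{e_j}$ and both vertices of $e_j$ to zero. These points satisfy the standard linearization, except that $z_f\ge\sum_{v\in f}z_v-|f|+1$ has slack $-1$ at $\omega_0$. It has slack $1$ at every other $\omega_j$. A product of at most $t-1$ literals that is one at $\omega_0$ is also one at some other $\omega_j$. Hence the average of the $t+1$ points survives $t-1$ levels of Sherali--Adams. Yet it violates the flower inequality $\sum_jz_{e_j}-z_f\le t-1$.
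\end{example}

\section{The probe hierarchy for BPO}\label{sec:hierarchy}

This section defines the hierarchy and explains how its solutions assign probabilities to the outcomes of decision trees.

\subsection{An extended formulation based on first zeros}

Fix an arbitrary order $\prec$ of $V$. It need not be related to the order of any DD. A \emph{probe} is a singleton $\{v\}$ or a nonempty set $e\cap f$ with $e,f\in E$, where $e=f$ is allowed. Given $\bz\in\mathcal S_G$, a \emph{zero} of a set $X\subseteq V$ is a vertex $v\in X$ with $z_v=0$. The \emph{answer} to a probe $X$ is its $\prec$-first zero, or $\bot$ if it has none.

A \emph{record} is a set $\alpha$ of pairs $(X,p)$ for which some $\bz\in\mathcal S_G$ gives the answer $p$ to the probe $X$, for all $(X,p)\in\alpha$. We say that this point \emph{realizes} $\alpha$. Level $k\ge1$ has a variable $y_\alpha\ge0$ for each record with $|\alpha|\le k$, and the constraints
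\begin{subequations}\label{eq:lp}
\begin{align}
y_\emptyset&=1,\\
y_\alpha&=\sum_{p\in X\cup\{\bot\}}y_{\alpha\cup\{(X,p)\}} &&\text{for all records with $|\alpha|<k$ and all probes $X$},\label{eq:marg}\\
z_j&=y_{\{(j,\bot)\}} &&\text{for all } j\in V\cup E.
\end{align}
\end{subequations}
Here $y_\alpha=0$ when $\alpha$ is not a record, and a vertex is identified with its singleton. Let $\PR_k(G)$ be the projection of \eqref{eq:lp} onto $\bz$. Each point of $\mathcal S_G$ extends to a solution, by setting $y_\alpha=1$ on the records that it realizes and $y_\alpha=0$ elsewhere. Thus $MP_G\subseteq\PR_k(G)$. There are at most $N^2$ probes, so the LP can be written in time $N^{O(k)}$.

\subsection{Probe trees}

A \emph{probe tree} is a decision tree that asks probes and branches on the answers that are still possible. Each leaf carries an output, and we identify the leaf with the record of its path. The \emph{depth} of a function on $\mathcal S_G$ is the least depth of a probe tree that computes it. Probe trees appear only in the analysis. They may depend on the support and its order, and they need not be efficiently constructible.

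\begin{lemma}\label{lem:law}
Let $y$ satisfy \eqref{eq:lp}.
\begin{enumerate}
\item[(i)] For a record $\alpha$ and a probe tree of depth at most $k-|\alpha|$, we have $y_\alpha=\sum_\beta y_{\alpha\cup\beta}$, where $\beta$ ranges over the leaves.
\item[(ii)] Let a tree of depth at most $k/2$ compute $\Phi$, and let $\mu_\Phi(s)$ be the sum of $y_\beta$ over its leaves with output $s$. Then $\mu_\Phi$ is a probability distribution on the range of $\Phi$, and it does not depend on the tree. For any map $\psi$, the image of $\mu_\Phi$ under $\psi$ is $\mu_{\psi\circ\Phi}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:marg} by induction on the depth. Taking $\alpha=\emptyset$ shows that $\mu_\Phi$ is a distribution. Given two trees for $\Phi$, part (i) shows that the numbers $y_{\beta\cup\beta'}$ form a coupling of their leaf distributions. If $y_{\beta\cup\beta'}>0$, then one point realizes both leaves, so their outputs agree. The last claim holds because a tree for $\Phi$ also computes $\psi\circ\Phi$.
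\end{proof}

\section{DD width and the level of the hierarchy}\label{sec:width}

We now prove that level $O(\log^9w)$ implies all DD cuts of width $w$. Fix a support $H$ and an order whose compact DD has width at most $w$. In this section, all vertices and hyperedges are those of $H$.

It would suffice to compute the DD state with few probes. However, the sets $e\cap U_j$ are not probes, and probing $e$ may return a zero outside $U_j$. That answer hides the current status of $e$, but it also promises that $e$ will be set to zero later. We therefore work with partial states, and we make sure that every such promise is kept.

\subsection{Partial states}

Insert each hyperedge into the vertex order right after its last vertex, breaking ties arbitrarily. Identify the vertices and hyperedges with their positions $1,\dots,m$. At \emph{time} $i\in\{0,\dots,m\}$, a vertex $v$ is \emph{past} if $v\le i$, and a hyperedge $e$ is \emph{open} if $e>i$.

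The \emph{pattern} of a set $X$ of past vertices is the set of open hyperedges that meet $X$. If $U_j$ is the set of past vertices, the pattern is determined by whether $v_j\in X$ and by the state of the assignment to $U_{j-1}$ with zeros $X\cap U_{j-1}$. So there are at most $M=2w$ patterns at each time. Put $d=\log M$. We use the following consequence repeatedly.
\begin{enumerate}
\item[(P)] If each of $r$ open hyperedges contains a past vertex that lies in none of the other $r-1$, then $r\le d$.
\end{enumerate}
Indeed, the $2^r$ subsets of these vertices have distinct patterns.

A \emph{labeling} assigns to each point $\bz$, time $i$ and open hyperedge $e$ a label $\lambda_i(e)\in\{0,1,*\}$, where $*$ stands for a promise. For every $\bz$ we require:
\begin{enumerate}
\item[(L1)] $\lambda_0(e)=1$ and $\lambda_{e-1}(e)=z_e$.
\item[(L2)] If $i\ge1$ and $\lambda_i(e)=1$, then $\lambda_{i-1}(e)=1$ and $i$ is not a zero of $e$.
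\item[(L3)] If $i\ge1$ and $\lambda_i(e)=0$, then $\lambda_{i-1}(e)=0$ or $i$ is a zero of $e$.
\end{enumerate}
We regard the whole vector $\lambda_i$ as a function of $\bz$. The next lemma adapts the usual gluing of consistent local distributions~\cite{WJ04}.

\begin{lemma}\label{lem:glue}
Suppose that there is a labeling in which each $\lambda_i$ has depth at most $q$. If $k\ge4q+2$, then $\bar\bz|_H\in MP_H$ for every $\bar\bz\in\PR_k(G)$.
\end{lemma}

\begin{proof}
Fix a solution $y$ that projects to $\bar\bz$. The function $\Phi_i=(\lambda_{i-1},z_i,\lambda_i)$ has depth at most $k/2$. By Lemma~\ref{lem:law}, the last marginal of $\mu_{\Phi_i}$ equals the first marginal of $\mu_{\Phi_{i+1}}$. Sampling conditionally from left to right gives random variables $\Lambda_0,\xi_1,\Lambda_1,\dots,\xi_m,\Lambda_m$ such that $(\Lambda_{i-1},\xi_i,\Lambda_i)$ has distribution $\mu_{\Phi_i}$. In particular, $\mathbb E\,\xi_i=\bar z_i$.

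Every triple that occurs equals $\Phi_i(\bz)$ for some $\bz$, so it obeys (L1)--(L3). By induction on $i$, whenever $\Lambda_i(e)\ne*$, this label is the product of $\xi_v$ over the past vertices $v\in e$. At time $e-1$ all vertices of $e$ are past, and $\Lambda_{e-1}(e)=\xi_e$. Hence $\xi\in\mathcal S_H$ always, and $\bar\bz|_H=\mathbb E\,\xi\in MP_H$.
\end{proof}

\subsection{Inspections, covers, and colors}

We need three tools to build a labeling. The first one examines a hyperedge $g$ against all later hyperedges. For a given point $\bz$, we say that $g$ \emph{hits} $e$ if $e\ge g$ and $e\cap g$ has a zero. We say that $g$ \emph{certifies} $v$ if $v\in e\cap g$ for some $e\ge g$ that $g$ does not hit. A certified vertex has value one. If $v\in g$ is not certified by $g$, then $g$ hits every $e\ge g$ that contains $v$. The proof of the next lemma uses sampling in the manner of Clarkson~\cite{C95}.

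\begin{lemma}\label{lem:inspect}
For every hyperedge $g$, a probe tree of depth $O(d^2)$ outputs a set $Z_g$ of zeros of $g$ that meets every hyperedge hit by $g$.
\end{lemma}

\begin{proof}
Let $\Y$ be the family of nonempty sets $e\cap g$ with $e\ge g$. For $X\subseteq g$, let $\Y[X]$ consist of the members that meet $X$. It is determined by the pattern of $X$ at time $g-1$, so there are at most $M$ such subfamilies. The map $Y\mapsto\Y[g\setminus Y]$ is injective on $\Y$, and therefore $|\Y|\le M$.

Let $Z$ be the set of zeros found so far, and let $O$ be the union of the probes answered with $\bot$. A member of $\Y$ is \emph{settled} if it meets $Z$ or is contained in $O$. By Hoeffding's inequality and a union bound, there is a multiset of $\lceil8\ln(4M)\rceil$ unsettled members in which the proportion of every $\Y[X]$ is within $1/4$ of its proportion among all unsettled members. Probe this multiset and update $Z$ and $O$.

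At least half of the multiset now lies in $\Y[Z]$, or at least half lies outside $\Y[g\setminus O]$. In either case, at least a quarter of the unsettled members become settled. After $O(d)$ rounds all are settled, and we output $Z$.
\end{proof}

Fix one such tree for each $g$. To \emph{inspect} $g$ is to run this tree. An inspection reveals which hyperedges $g$ hits and which vertices it certifies. The second tool selects a few hyperedges to inspect, in a way that is stable over time.

\begin{lemma}\label{lem:cover}
For every set $F$ of hyperedges there are sets $\cov_F(i)$, $0\le i\le m$, with the following properties. The set $\cov_F(i)$ consists of at most $d$ open members of $F$, and it covers all past vertices of all open members of $F$. Moreover, $\cov_F(i-1)\setminus\{i\}\subseteq\cov_F(i)$.
\end{lemma}

\begin{proof}
Work backwards from $\cov_F(m)=\emptyset$. The set $\cov_F(i)\cup(F\cap\{i\})$ has the covering property at time $i-1$. Let $\cov_F(i-1)$ be a minimal subset of it with that property. By (P), it has at most $d$ members.
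\end{proof}

The third tool concerns intervals of integers with distinct right endpoints. Their \emph{load} is the largest number of them that share a point. A \emph{chain} is a sequence of them in which right endpoints increase and each interval contains the right endpoint of its predecessor.

\begin{lemma}\label{lem:color}
A finite family of such intervals with load at most $K$ can be colored with $O(\log(K+1))$ colors so that every monochromatic chain has at most $3K^3$ members.
\end{lemma}

\begin{proof}
We use induction on $K$, the case $K=0$ being trivial. Call a run of consecutive integers \emph{full} if the intervals contained in it have load at least $\lceil3K/4\rceil$. From left to right, split the relevant integers into shortest full runs $W_1,W_2,\dots$, which we call blocks. The last block may fail to be full.

An interval is \emph{long} if it properly contains a full block. It is \emph{short} if it lies in a block and contains neither the last point of that block nor the right endpoint of a long interval. All other intervals are \emph{medium}.

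By minimality of the blocks, the short intervals have load less than $3K/4$. At most $K/4$ intervals properly contain a given full block. A long interval that meets $W_j$ properly contains a full block among $W_{j-1},W_j,W_{j+1}$. So the long intervals have load at most $3K/4$. Color both families by induction, from the same palette. A short interval cannot directly follow a long one in a chain. Hence monochromatic chains in this palette have at most $2\cdot3(3K/4)^3\le3K^3$ members.

At most $K$ long intervals end in $W_j$, since they contain the last point of $W_{j-1}$. A medium interval that ends in $W_j$ contains one of their right endpoints, or the last point of $W_{j-1}$ or of $W_j$. So at most $K^2+2K$ medium intervals end in $W_j$. Give them one of two new colors, according to the parity of $j$. A medium interval meets at most two blocks, so all members of a monochromatic medium chain end in the same block. This proves the bound, with two new colors for each reduction of the load by a factor $3/4$.
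\end{proof}

\subsection{Discarding hyperedges}\label{sec:discard}

We first decide when a hyperedge loses the label $1$. The decision is made by a search in binary trees whose structure does not depend on $\bz$.

\paragraph{Wires and heights.}
A \emph{wire} is a pair $(v,g)$ with $v\in g\in E_H$. It is \emph{active} at time $i$ if $v$ is past and $g$ is the first open hyperedge containing $v$. Its active times form a nonempty interval that ends at $g-1$. Let $I_g$ be the union of these intervals over $v\in g$. The intervals $I_g$ have load at most $M$, because an active wire $(v,g)$ makes $g$ the first element of the pattern of $\{v\}$.

Color the hyperedges by applying Lemma~\ref{lem:color} to the intervals $I_g$. The \emph{height} $h(g)\le3M^3$ is the length of the longest monochromatic chain that ends in $I_g$. For each color, take a complete binary tree of depth $O(d)$ whose leaves are the possible heights in increasing order. Each internal node thus has a \emph{lower} and an \emph{upper} child. For a node $\tau$, let $E_\tau$ be the set of hyperedges of that color whose height is a leaf of the subtree at $\tau$.

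\paragraph{Windows.}
The \emph{markers} of an internal node $\tau$ are the members of $E_{\tau'}$, where $\tau'$ is its upper child. The markers of a leaf $\tau$ are the members of $E_\tau$. Let $a_\tau(i)$ be the last marker that is at most $i$, or $0$ if there is none. Let $b_\tau(i)$ be the first marker after $i$, or $\infty$ if there is none. The \emph{window} of $\tau$ at time $i$ is $(a_\tau(i),b_\tau(i)]$.

Suppose that $(v,g)$ is active at time $i$ and $g\in E_\tau$. Then:
\begin{enumerate}
\item[(W1)] If $g$ is a marker of $\tau$, every open $e\ni v$ satisfies $e\ge g\ge b_\tau(i)$.
\item[(W2)] If $\tau$ is a leaf or $g$ is not a marker of $\tau$, then $g$ lies in the window.
\end{enumerate}
Property (W1) is immediate. For (W2), a marker $b$ with $i<b<g$ would satisfy $b-1\in I_g$, and hence $h(b)<h(g)$. This is impossible in both cases.

Let $\C_\tau(i)=\cov_F(i)$, where $F$ is the set of all hyperedges in the window, of any color. The window does not change while one of its hyperedges remains open. So Lemma~\ref{lem:cover} gives
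\begin{equation}\label{eq:persist}
\C_\tau(i-1)\setminus\{i\}\subseteq\C_\tau(i).
\end{equation}

\paragraph{Guards and anchors.}
Consider a wire $(v,g)$ and a node $\tau$ such that $g\in E_\tau$ is not a marker of $\tau$. Let $s$ be the first time at which the wire is active. By (W2), some member of $\C_\tau(s)$ contains $v$. Fix one and call it the \emph{guard} of the wire at $\tau$. The guard does not precede $g$. By \eqref{eq:persist}, it belongs to $\C_\tau(i)$ whenever the wire is active.

Now fix $\bz$. A wire $(v,g)$ \emph{reaches} $\tau$ if $g\in E_\tau$ and none of its guards at proper ancestors of $\tau$ certifies $v$. It is an \emph{anchor} of $\tau$ if, in addition, $g$ is a marker of $\tau$. Neither property depends on time. A node $\tau$ \emph{discards} an open hyperedge $e$ at time $i$ if $e$ contains the vertex of an active anchor of $\tau$ and some member of $\C_\tau(i)$ hits $e$. Let $D_i$ be the set of hyperedges discarded at time $i$ by some node of some tree.

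\begin{lemma}\label{lem:discard}
The following hold for every time $i$ and every open hyperedge $e$.
\begin{enumerate}
\item[(i)] If $e$ has a past zero, then $e\in D_i$. If $e\in D_i$, then $z_e=0$. Also, $D_0=\emptyset$.
\item[(ii)] If $e\in D_{i-1}$, then $e\in D_i$.
\item[(iii)] As a function of $\bz$, the set $D_i$ has depth $O(d^6)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A past zero $v$ of $e$ is never certified, so its active wire $(v,g)$ is an anchor of a leaf $\tau$. By (W1) and (W2), $b_\tau(i)=g\le e$. Some member of $\C_\tau(i)$ therefore contains $v$ and hits $e$. The other two claims are immediate.

(ii) Suppose that $\tau$ discards $e$ at time $i-1$ through the anchor $(v,g)$ and the hyperedge $f\in\C_\tau(i-1)$. By (W1), $f\le g$. If $f>i$, then the anchor is still active and $f\in\C_\tau(i)$, so $e\in D_i$. If $f=i$, then $e$ has a past zero, and (i) applies.

(iii) Process each tree in rounds $j=0,1,\dots$. In round $j$, call an open hyperedge \emph{remaining} if no node of depth less than $j$ in this tree discards it. \emph{Visit} a node $\tau$ of depth $j$ if it is reached by an active wire whose vertex lies in a remaining hyperedge. On a visit, inspect all members of $\C_\tau(i)$.

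We claim that before round $j$ we know the remaining hyperedges, and we know which active wires on their vertices reach depth $j$. This is clear for $j=0$. In round $j$, only visited nodes can discard a remaining hyperedge, and the inspections decide whether they do. The inspections also include the guards at depth $j$ of the wires in question. This proves the claim, and so the procedure determines $D_i$.

We next show that each round has at most $d$ visits. For each visited node $\tau$, choose a vertex $v_\tau$ and a remaining hyperedge $e_\tau\ni v_\tau$ that justify the visit. Consider two visited nodes with lowest common ancestor $\eta$, say $\tau$ on its upper side and $\tau'$ on its lower side. The active wire of $v_\tau$ is an anchor of $\eta$. The active wire of $v_{\tau'}$ has a guard $f\in\C_\eta(i)$ that does not certify $v_{\tau'}$.

An open hyperedge $e$ containing both vertices satisfies $e\ge b_\eta(i)\ge f$ by (W1). It is thus hit by $f$ and discarded by $\eta$. So neither $e_\tau$ nor $e_{\tau'}$ contains both vertices, and (P) bounds the number of visits by $d$.

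There are $O(d)$ trees, $O(d)$ rounds per tree, at most $d$ visits per round, and at most $d$ inspections per visit. Each inspection has depth $O(d^2)$.
\end{proof}

\subsection{Keeping the promised zeros}

A hyperedge may be discarded before any of its zeros is past. It must then carry the label $*$ until a zero arrives. We may exchange its promised zero for another one, provided that the new zero is not already past. The next definition guarantees this.

Fix a node $\tau$ and a time $i$, and let $a=a_\tau(i)$. A hyperedge $e>a$ is \emph{clean} if $a=0$ or $e\notin D_{a-1}$. This depends only on $\bz$ and the window. Since $a$ is not a vertex, Lemma~\ref{lem:discard}(i) shows that all zeros of a clean hyperedge are larger than $a$. Let $\C'_\tau(i)=\cov_{F'}(i)$, where $F'$ is the set of clean hyperedges in the window. These sets also satisfy \eqref{eq:persist}. For an open hyperedge $e$, put
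\[
\T_\tau(e,i)=\begin{cases}\C'_\tau(i)\cup\C_\tau(i)&\text{if $e$ is clean},\\ \C'_\tau(i)&\text{otherwise}.\end{cases}
\]

At time $i$, each $e\in D_i$ follows a \emph{route} down each tree, starting at the root. At a node $\tau$, the rules are:
\begin{enumerate}
\item[(R1)] Suppose $e<b_\tau(i)$. If $e$ is clean, move to the lower child. Otherwise, stop.
\item[(R2)] Suppose $e\ge b_\tau(i)$. If a member of $\T_\tau(e,i)$ hits $e$, stop, and say that $e$ is \emph{held} at $\tau$. Otherwise, move to the upper child.
\end{enumerate}
A route also stops when the required child does not exist. We call $e$ \emph{pending} at time $i$ if it is held at some node $\tau$ and, for some $f\in\T_\tau(e,i)$, the set $Z_f\cap e$ contains a vertex larger than $i$. Let $P_i\subseteq D_i$ be the set of pending hyperedges.

\begin{lemma}\label{lem:promise}
If $e\in D_i\setminus D_{i-1}$ or $e\in P_{i-1}$, then $e\in P_i$ or $i$ is a zero of $e$.
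\end{lemma}

\begin{proof}
First let $e\in D_i\setminus D_{i-1}$. By Lemma~\ref{lem:discard}, all zeros of $e$ are at least $i$, and $e$ is clean at every node at time $i$. It suffices to show that $e$ is held somewhere, because $Z_f$ meets $e$ whenever $f$ hits $e$.

Let $\tau$ discard $e$ through the anchor $(v,g)$. Suppose that the route of $e$ is at a proper ancestor $\eta$ of $\tau$. If $\tau$ is on the upper side of $\eta$, then (R2) applies by (W1), so $e$ is held or moves towards $\tau$. If $\tau$ is on the lower side and $e<b_\eta(i)$, then $e$ moves towards $\tau$ by (R1). If $\tau$ is on the lower side and $e\ge b_\eta(i)$, then the guard of $(v,g)$ at $\eta$ hits $e$, since it does not certify $v$. So $e$ is held. Finally, if the route arrives at $\tau$, then $e$ is held there, by (W1) and the definition of discarding.

Now let $e\in P_{i-1}$. Say that $e$ is held at $\tau$ at time $i-1$, with $f\in\T_\tau(e,i-1)$ and $p\in Z_f\cap e$, $p\ge i$. If $p=i$ we are done. Otherwise,
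\begin{equation}\label{eq:order}
i<p<f\le b_\tau(i-1)\le e,
\end{equation}
and $e\in D_i$. We compare the routes of $e$ at times $i-1$ and $i$.

Suppose that the new route is at a proper ancestor $\eta$ of $\tau$. If the old route took the lower child, then $i<e<b_\eta(i-1)$. The window is unchanged, so the new route takes the same step. If the old route took the upper child, then $b_\tau(i-1)$ is a marker of $\eta$. By \eqref{eq:order}, rule (R2) applies again. So the new route takes the same step, unless some $f'\in\T_\eta(e,i)$ hits $e$.

In that case, we claim that $e\cap f'$ has no zero $u<i$. Suppose it has one. At least one of $e$ and $f'$ is clean, so $a_\eta(i)<u<i$. The window of $\eta$ is therefore the same at times $i-1$ and $i$. Write $f'\in\cov_F(i)$, where $F$ is one of the families used in $\T_\eta(e,i)$. At time $i-1$, the vertex $u$ is past and $f'\in F$ is open. Hence some member of $\cov_F(i-1)\subseteq\T_\eta(e,i-1)$ contains $u$ and hits $e$. The old route would then have stopped at $\eta$, a contradiction. By the claim, $Z_{f'}\cap e$ contains a vertex that is at least $i$, as required.

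It remains to consider the case in which the new route arrives at $\tau$. By \eqref{eq:order}, the window of $\tau$ is unchanged and $f\in\T_\tau(e,i)$. Since $p>i$, we get $e\in P_i$.
\end{proof}

\begin{lemma}\label{lem:pending}
As a function of $\bz$, the set $P_i$ has depth $O(d^9)$.
\end{lemma}

\begin{proof}
First compute $D_i$. By Lemma~\ref{lem:promise} and induction on time, a member of $D_i$ with no past zero is pending. So we can stop following a hyperedge once all its past vertices are certified.

Process each tree in rounds $j=0,1,\dots$. Let $O$ be the set of vertices certified by the inspections made before round $j$. Call $e\in D_i$ \emph{remaining} if it has a past vertex outside $O$. Visit a node $\tau$ of depth $j$ if the route of a remaining hyperedge arrives there. On a visit, compute $D_{a_\tau(i)-1}$ if $a_\tau(i)>0$, and inspect all members of $\C_\tau(i)\cup\C'_\tau(i)$. This determines the next step of every route at $\tau$, and whether a hyperedge held at $\tau$ is pending there. In the end, each member of $D_i$ either has all its past vertices certified or has been followed completely in every tree. Thus $P_i$ is known.

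Again, each round has at most $d$ visits. For each visited node $\tau$, choose a remaining hyperedge $e_\tau$ that arrives there and a past vertex $v_\tau\in e_\tau\setminus O$. Let $\tau$ and $\tau'$ lie on the upper and lower sides of their lowest common ancestor $\eta$, which was visited earlier. By (R1), $e_{\tau'}$ is a clean hyperedge in the window of $\eta$. So every past vertex $u\in e_\tau\cap e_{\tau'}$ lies in some $f\in\C'_\eta(i)$. By (R2), $e_\tau\ge f$ and $f$ does not hit $e_\tau$. Hence $f$ certifies $u$, and $u\in O$. It follows that $v_\tau\notin e_{\tau'}$ and $v_{\tau'}\notin e_\tau$, and (P) applies.

There are $O(d^3)$ visits in total, and each has depth $O(d^6)$ by Lemma~\ref{lem:discard}(iii).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for every hypergraph $G$, every $w\ge2$, and every $k\ge c\log^9w$,
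\[
MP_G\subseteq\PR_k(G)\subseteq\DD_w(G).
\]
Thus one LP of size $N^{O(\log^9w)}$, constructible in that time, implies all valid inequalities of all supports $H$ with $\VAW(H)\le w$.
\end{theorem}

\begin{proof}
Given such a support, define $\lambda_i(e)=1$ if $e\notin D_i$, $\lambda_i(e)=*$ if $e\in P_i$, and $\lambda_i(e)=0$ otherwise. At time $e-1$, all vertices of $e$ are past. So $e$ is not pending at that time, and Lemma~\ref{lem:discard}(i) gives (L1). Parts (i) and (ii) of that lemma give (L2), and Lemma~\ref{lem:promise} gives (L3). By Lemmas~\ref{lem:discard} and~\ref{lem:pending}, each $\lambda_i$ has depth $O(d^9)$, where $d=\log(2w)$. Lemma~\ref{lem:glue} completes the proof.
\end{proof}

By LP duality, we can separate over $\PR_k(G)$ in time polynomial in $N^k$ and the bit size of the point. This gives the algorithm described in Section~\ref{sec:intro}. It does not conflict with the hardness of flower separation, because the inequality that it returns need not be a flower inequality or a DD cut.

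\section{Other diagrams and special structures}\label{sec:other}

The hierarchy does not refer to the compact encoding, and it also captures supports whose compact DDs are large. We show this for general ordered DDs and for $\beta$-acyclic supports.

\subsection{Exact DDs with explicit hyperedge variables}

Consider a tree of maximum degree three whose leaves are the elements of $V_H\cup E_H$. Each tree edge defines two ordered \emph{cuts} $(A,B)$ and $(B,A)$ of these elements. A pattern of $(A,B)$ is a set $\{e\in B\cap E_H:e\cap X\ne\emptyset\}$ with $X\subseteq A\cap V_H$. The \emph{ps-width} of $H$ is the least $w$ such that, in some tree, every cut has at most $w$ patterns. This is the parameter of~\cite{STV15}, applied to monotone formulas.

Suppose that $\mathcal S_H$ has an exact DD of width $w\ge2$ that reads all variables in a fixed order. Nodes may have several outgoing arcs with the same label. Then $H$ has ps-width at most $w$. To see this, take the caterpillar that follows the order, and let $A$ be a prefix or a suffix. Consider two points of $\mathcal S_H$ whose zero vertices lie in $A$ and have different patterns. Their paths cannot share a node at the cut, since exchanging halves would give a point outside $\mathcal S_H$. Cuts at a single leaf have at most two patterns.

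\begin{lemma}\label{lem:separate}
Let a tree witness that $H$ has ps-width at most $w$, with $w\ge2$. For each of its cuts $(A,B)$ there is a probe tree of depth $O(\log^3w\,\log N)$ after which every hyperedge in $B$ has a known zero or has all its vertices in $A$ known to be one.
\end{lemma}

\begin{proof}
Let $d=\lfloor\log w\rfloor$. Define $Z$ and $O$ as in Lemma~\ref{lem:inspect}, and let $\E$ be the set of hyperedges $e\in B$ with $e\cap Z=\emptyset$ and $e\cap A\not\subseteq O$. If $|\E|<6d$, probe all its members. Otherwise, we remove a twelfth of $\E$ with $O(d^3)$ probes, which suffices.

Put $s=\lfloor|\E|/(6d)\rfloor$. Delete tree edges to obtain $r$ parts, each holding between $s$ and $3s$ members of $\E$. To do so, root the tree at a leaf, repeatedly cut off a lowest subtree with at least $s$ members, and attach the remainder to the last part. Then $2d\le r\le12d$.

For vertex sets $Z'$ and $O'$, let $Q(Z',O')$ consist of those $e\in\E$ that satisfy $e\cap A\subseteq O'$ or contain a vertex of $Z'$ lying in a different part from $e$. This set is determined by one pattern of $(A,B)$ and two patterns for each deleted tree edge. So there are at most $w^{2r}$ such sets.

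Draw $t=\lceil17\ln w\rceil$ tuples, each with one uniform member of $\E$ from every part, all independently. The expected proportion of the $rt$ draws that lie in a set $Q\subseteq\E$ is at most $|Q|/(rs)\le3|Q|/|\E|$. By Hoeffding's inequality, the proportion exceeds its mean by $1/4$ with probability at most $\exp(-rt/8)<w^{-2r}$. Fix tuples for which this happens for none of the sets $Q(Z',O')$.

Probe all nonempty pairwise intersections within each tuple, update $Z$ and $O$, and let $Q=Q(Z,O)$. If two members of a tuple are outside $Q$, their intersection is contained in $O$: a zero returned for it would put one of them in $Q$. Each member outside $Q$ has a vertex in $A\setminus O$, which therefore lies in no other such member. As in (P), each tuple has at most $d\le r/2$ members outside $Q$. Hence $3|Q|/|\E|\ge1/4$, and all members of $Q$ leave $\E$.
\end{proof}

\begin{theorem}\label{thm:general}
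There is an absolute constant $c$ such that the following holds for $w\ge2$ and $k\ge c\log^3w\,\log^2N$. If $\bar\bz\in\PR_k(G)$, then $\bar\bz|_H\in MP_H$ for every support $H$ of ps-width at most $w$. This includes every support with an exact ordered DD of width at most $w$.
\end{theorem}

\begin{proof}
Let $y$ project to $\bar\bz$, and let $q$ be twice the depth bound of Lemma~\ref{lem:separate}. The vertex assignments that realize a record $\alpha$ form a subcube. An element $l\in V_H\cup E_H$ is \emph{free} if $z_l$ is not constant on this subcube. A set $S$ of free elements is \emph{closed} if, whenever a free vertex lies in a free hyperedge, both or neither belong to $S$.

We prove the following claim by induction on $j$. If $y_\alpha>0$, $S$ is closed, $|S|\le(3/2)^j$, and $|\alpha|+jq<k$, then some distribution on the subcube satisfies
\begin{equation}\label{eq:cond}
\mathbb E\,z_l=y_{\alpha\cup\{(l,\bot)\}}/y_\alpha\qquad\text{for all }l\in S.
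\end{equation}
Note that the equation in \eqref{eq:cond} is automatic for elements that are not free. If $|S|\le1$, then $S$ contains no hyperedge and the claim is clear.

Otherwise, choose a cut $(A,B)$ with at most two thirds of $S$ on each side. Run the probe trees for $(A,B)$ and $(B,A)$, and consider a leaf $\beta$ with $y_{\alpha\cup\beta}>0$. Under $\alpha\cup\beta$, no free hyperedge has a free vertex across the cut. So the elements of $S\cap A$ that are still free form a closed set, and so do those of $S\cap B$. Induction gives one distribution for each. Take the vertices in $S\cap A$ from a sample of the first, and all other vertices from a sample of the second. This satisfies \eqref{eq:cond} on $S$ for the record $\alpha\cup\beta$. By Lemma~\ref{lem:law}(i), mixing with weights $y_{\alpha\cup\beta}/y_\alpha$ proves the claim.

The theorem is the case $\alpha=\emptyset$, $S=V_H\cup E_H$, and $j=O(\log N)$.
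\end{proof}

\subsection{Literature inequalities and $\beta$-acyclic supports}

Let $y$ be a solution of level three. Extend its projection to all probes by $\bar z_X=y_{\{(X,\bot)\}}$, and put $\bar z_\emptyset=1$. The next lemma derives a form of Hunter's bound~\cite{H76} inside the hierarchy.

\begin{lemma}\label{lem:tree}
If $X\subseteq X'$ are probes, then $\bar z_{X'}\le\bar z_X$. Moreover, let probes $Y_1,\dots,Y_r$ cover a probe $f$. For $j\ge2$, let $\pi(j)<j$ and let $S_j\subseteq Y_j\cap Y_{\pi(j)}$ be a probe or empty. Then
\begin{equation}\label{eq:hunter}
\bar z_{Y_1}+\sum_{j=2}^r(\bar z_{Y_j}-\bar z_{S_j})\le\bar z_f.
\end{equation}
\end{lemma}

\begin{proof}
For $p\in f\cup\{\bot\}$, put $x^p_X=y_{\{(f,p),(X,\bot)\}}$ and $x^p_\emptyset=y_{\{(f,p)\}}$. Then $\sum_px^p_X=\bar z_X$. The answer $\bot$ to $X'$ forces the answer $\bot$ to $X\subseteq X'$, so \eqref{eq:marg} gives $x^p_{X'}\le x^p_X$. Summing over $p$ proves the first claim.

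Let $L^p$ be the left side of \eqref{eq:hunter} evaluated at $x^p$. All terms of its sum are nonpositive, so $L^\bot\le x^\bot_{Y_1}\le\bar z_f$. If $p\in Y_j$, keep only the terms along the path $j,\pi(j),\dots,1$. Since $x^p_{S_l}\ge x^p_{Y_{\pi(l)}}$, they telescope to give $L^p\le x^p_{Y_j}=0$. Now sum over $p$.
\end{proof}

Taking each $Y_j$ to be a hyperedge or a singleton, and each $S_j$ to be a singleton or empty, yields all flower, running-intersection, and spanning-tree inequalities~\cite{DK18,DK21,DD26}. Level three gives much more.

We recall two standard facts~\cite{F83,BB16}. First, a hypergraph is \emph{$\beta$-acyclic} if and only if its vertices can be deleted one at a time so that, at each deletion, the hyperedges containing the deleted vertex are nested. Second, every subfamily of a $\beta$-acyclic family has a \emph{running intersection order} starting with any prescribed member. In such an order, the intersection of each later set with the union of its predecessors is contained in one predecessor.

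\begin{theorem}\label{thm:beta}
If $\bar\bz\in\PR_3(G)$, then $\bar\bz|_H\in MP_H$ for every $\beta$-acyclic support $H$.
\end{theorem}

\begin{proof}
Let $\F$ be the family of probes of $H$. A deletion order for $H$ also works for $\F$, so $\F$ is $\beta$-acyclic. The intersection of three hyperedges of $H$ equals that of two of them. Otherwise, there would be three vertices, each missing from a different one of the hyperedges and lying in the other two, and none of these vertices could be deleted first. Hence $\F$ is closed under nonempty intersections.

We construct a distribution with $\mathbb E\prod_{v\in X}z_v=\bar z_X$ for all $X\in\F$, adding the members of $\F$ in order of size. Singletons are handled by a product distribution. Suppose that $\mu$ works for the family $\F'$ added so far, and let $f$ be the next member. Let $Y_1,\dots,Y_r$ be the maximal members of $\F'$ contained in $f$, in running intersection order. They cover $f$. For $j\ge2$, the set $S_j=Y_j\cap(Y_1\cup\dots\cup Y_{j-1})$ equals $Y_j\cap Y_{\pi(j)}$ for some $\pi(j)<j$. So it lies in $\F'\cup\{\emptyset\}$.

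Call a distribution on $\{0,1\}^f$ \emph{admissible} if it has the same marginal as $\mu$ on every $Y_j$. Such a distribution extends to one that has the same marginal as $\mu$ on every member of $\F'$. Indeed, follow a running intersection order of $\F'\cup\{f\}$ that starts with $f$. The part of a member $X$ that is already assigned lies in an earlier member of $\F'$, or it equals $X\cap f$ and lies in some $Y_j$. It thus has the right marginal, and we sample the rest of $X$ conditionally according to $\mu$.

Admissible distributions form a convex set. So it suffices to find one in which $f$ is all ones with probability at least $\bar z_f$, and one in which this probability is at most $\bar z_f$.

For the first, remove mass $\bar z_f\le\bar z_{Y_j}$ from the all-ones point of the marginal of $\mu$ on each $Y_j$. The remaining measures agree on the sets $S_j$, so they can be glued along the order. Then put mass $\bar z_f$ on the all-ones point of $\{0,1\}^f$.

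For the second, add $Y_1,Y_2,\dots$ in turn, conditionally on the values on $S_j$. Let $\rho_j$ be the probability that $Y_1\cup\dots\cup Y_j$ is all ones. Within the event that $S_j$ is all ones, choose the coupling so that the all-ones events of $Y_j$ and of $Y_1\cup\dots\cup Y_{j-1}$ overlap as little as possible. This gives
\[
\rho_j=\max\{0,\ \rho_{j-1}+\bar z_{Y_j}-\bar z_{S_j}\}.
\]
The increments are nonpositive, so $\rho_r$ is the maximum of zero and the left side of \eqref{eq:hunter}. By Lemma~\ref{lem:tree}, $\rho_r\le\bar z_f$.
\end{proof}

Cooper and Castro~\cite{CC26} ask whether $\beta$-acyclic hypergraphs have compact DDs of polynomial size. They do not, so Theorem~\ref{thm:beta} covers supports that Theorem~\ref{thm:main} does not reach at any polylogarithmic level. The following example is a variant of constructions in~\cite{BCM15,C17}.

\begin{example}
Take vertices $u_a$ and $v_{ab}$ for $a,b\in\{1,\dots,t\}$. The hyperedges are the pairs $\{u_a,v_{ab}\}$ and the sets $f_b=\{u_1,\dots,u_t,v_{1b},\dots,v_{tb}\}$. Deleting all $v_{ab}$ first shows that this hypergraph is $\beta$-acyclic.

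In any order, consider the first prefix that contains a whole row or column of the array $(v_{ab})$. If it contains a row, then at least $t-1$ sets $f_b$ cross the cut, each with its own vertex in the prefix. If it contains a column, then at least $t-1$ rows are split, and they give $t-1$ disjoint pairs that cross the cut. In both cases there are at least $2^{t-1}=2^{\Omega(\sqrt N)}$ states.
\end{example}

\section{A lower bound on the size of any relaxation}\label{sec:lower}

We finally show that no linear relaxation can have an exponent of order smaller than $\log w$. The argument uses nonnegative factorizations~\cite{Y91} and the inequalities of Fiorini et al.~\cite{F15}. Bounds of this type for the underlying matrix are due to Lee, Raghavendra and Steurer~\cite[Section~7.2]{LRS15}. We include a short proof that covers the range of widths we need.

\begin{theorem}\label{thm:lower}
Let $G$ be the complete graph on $n$ vertices, with $n$ sufficiently large. Let $w=2^\kappa$ for an integer $2\le\kappa\le n^{1/9}$. If $MP_G\subseteq Q\subseteq\DD_w(G)$, then every linear extended formulation of $Q$ has at least $n^{\kappa/2}\ge N^{(\log w)/4}$ inequalities.
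\end{theorem}

\begin{proof}
A clique on a set $A$ of $\kappa$ vertices has width at most $w$. Hence the linearization of $(\sum_{v\in A}z_v-1)^2\ge0$ is valid for $Q$. Suppose that $Q$ has a formulation with $R<n^\kappa$ inequalities. Apply Farkas' lemma, and evaluate at a fixed lift of the binary point whose set of ones is $B\subseteq V$. This gives
\[
(|A\cap B|-1)^2=\sum_{j=0}^R\gamma_j(A)\,s_j(B)
\]
with nonnegative functions $\gamma_j$ and $s_j$, where $s_0=1$.

Let $B$ contain each vertex independently with probability $1/\kappa$. Then $\Pr[A\cap B=\emptyset]\ge1/4$. So we can assign to each $A$ an index $j$ with $\gamma_j(A)>0$ and
\begin{equation}\label{eq:mass}
\Pr[s_j(B)>0\text{ and }A\cap B=\emptyset]\ge\frac1{4n^\kappa}.
\end{equation}

Let $t=\lceil3\kappa\ln(4n^\kappa)\rceil$. Suppose that $t$ sets with the same index $j$ form a sunflower, that is, all their pairwise intersections equal one core. If $s_j(B)>0$ and $B$ avoids the core, then $B$ meets none of the $t$ disjoint petals in exactly one vertex. Each petal is met in exactly one vertex with probability greater than $1/(3\kappa)$, independently. So this event has probability less than $\exp(-t/(3\kappa))\le1/(4n^\kappa)$, contradicting \eqref{eq:mass}.

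By the sunflower lemma~\cite{ER60}, a family of $\kappa$-sets without such a sunflower has at most $\kappa!\,t^\kappa$ members. Thus
\[
R+1\ge\binom n\kappa\frac1{\kappa!\,t^\kappa}\ge\Big(\frac n{\kappa^2t}\Big)^\kappa.
\]
Since $\kappa^2t=O(n^{4/9}\log n)$, we obtain $R\ge n^{\kappa/2}$ for large $n$. Finally, $N\le n^2$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We showed that the combined strength of all compact-DD cuts of width $w$ is available from a single LP of size $N^{O(\log^9w)}$, for hypergraphs of any rank, and that size $N^{\Omega(\log w)}$ is necessary. No support or order has to be selected. The same hierarchy captures all exact ordered DDs of polynomial width in quasi-polynomial size, and all $\beta$-acyclic supports in polynomial size.

Several questions remain. We did not optimize the power nine, and we do not know whether size $N^{O(\log w)}$ is attainable. For bounded-width DDs that branch on hyperedge variables, our bound is only quasi-polynomial. The results are also theoretical: the full LP is too large for direct use. Generating the records of its lowest levels on demand would be a natural way to test it within a cutting-plane method.

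\end{document}
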